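# The Worst-Case Cost of a Wrong Mean–Variance Exponent in Network-wide Traffic Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network kriging predicts the traffic on an unmonitored link from the loads on monitored ones. Its weights rest on a power law: the standard deviation of a flow is proportional to its mean raised to an exponent $\gamma$. We ask how much is lost when a different exponent $\eta>0$ is used. For independent flows with known means, we find the exact worst-case ratio of the resulting mean squared error to the optimal one, over all mean vectors and all linear targets. The formula covers every non-trivial routing matrix, involves it only through one condition number, and allows bounded scatter about the power law. The worst case is finite if and only if $\eta\ge\gamma/2$, and the same threshold holds for each non-degenerate link separately. When $\gamma$ is known only to lie in an interval, the midpoint exponent is minimax among linear predictors with non-random weights. Finally, for $\gamma/2\le\eta<\gamma$, the worst-case loss on a single link is polynomial in the size of a line network, but can be exponential on a tree.

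## 1. Introduction and Preliminaries

The load on a link of a computer network is the sum of the source–destination *flows* routed across it. Links that share flows are correlated, so a monitored link carries information about an unmonitored one. To use this information, one has to decide how an observed fluctuation should be divided among the flows. That decision depends on the flow variances.

Vaughan, Stoev and Michailidis (2010), henceforth VSM, obtain the variances from the means through a power law with exponent $\gamma$. Their Internet2 data give $\gamma\approx3/4$. They also report that the prediction error changes little when any exponent between $1/2$ and $2$ is used instead. Classical theory does not explain this. If the flow means span four orders of magnitude, then using $2$ in place of $3/4$ distorts the relative variances by ten orders of magnitude. The Kantorovich inequality then allows the error to grow by a factor above $10^9$.

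This paper determines how large the loss can be for a given routing matrix, when the flows are independent and their means are known. As long as the working exponent $\eta$ is at least $\gamma/2$, the routing alone limits the loss, however unequal the flows are. The worst-case ratio of mean squared errors, over all means and all linear targets, is exactly

$$
1+\sup_{z\ge0}\frac{\sinh^2\{\theta(z+\log s)\}}{\cosh^2z},\qquad \theta=\frac{|\gamma-\eta|}{\eta},
$$

where $s$ is a condition number of the routing matrix. With two observed Internet2 links and an exact power law with $\gamma=3/4$, this is below $4.2$ for every $\eta\in[1/2,2]$. For $\eta<\gamma/2$ it is infinite.

Section 2 states the problem and reviews the available bounds. Section 3 gives the exact worst case. Section 4 treats individual links, the choice of the exponent, and the effect of the topology. The proofs are in the Appendix.

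## 2. Prediction with a Working Exponent

### 2.1. The Traffic Model

Let $X\in\mathbb R^J$ be the vector of flows at a fixed time, and let $Y_o=AX$ be the loads on $k$ observed links. The routing matrix $A$ is assumed to have full row rank and more than $k$ non-zero columns. The second condition excludes only the trivial case where the observed links determine every flow that crosses them. Write $V=\operatorname{range}(A^\top)$.

Suppose that

$$
X\sim N(\mu,\operatorname{diag}(v)),\qquad v_j=\sigma^2\xi_j\,\mu_j^{2\gamma}. \tag{2.1}
$$

Let $\mathcal M(\gamma,K,\Lambda)$ be the class of such models with

$$
\sigma>0,\qquad 1\le\xi_j\le K,\qquad \mu_j>0,\qquad \max_j\mu_j/\min_j\mu_j\le\Lambda .
$$

Here $1\le K<\infty$, and $\Lambda=\infty$ is allowed. The covariance model of VSM is the case $K=1$. The factors $\xi_j$ describe scatter about the power law.

The target is $b^\top X$, where $b\notin V$. It may be an unobserved link, a single flow, or a linear summary in the spirit of Chua, Kolaczyk and Crovella (2006). The linear predictor

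$$
\widehat Y=b^\top\mu+\lambda^\top(Y_o-A\mu) \tag{2.2}
$$

has mean squared error $\|r\|_v^2=\sum_jv_jr_j^2$, where $r=b-A^\top\lambda$ is its *residual*. Its *inefficiency* is

$$
\|r\|_v^2\Big/\min_{r'\in b+V}\|r'\|_v^2 .
$$

Kriging with working variances $w$ uses $\lambda=(AWA^\top)^{-1}AWb$, where $W=\operatorname{diag}(w)$. Its residual minimizes $\|r\|_w$ over $b+V$ and satisfies $Wr\in\ker A$. Kriging with *working exponent* $\eta$ is the choice $w_j=\mu_j^{2\eta}$.

**Exponent Misspecification Problem.** *Let $R_b(\gamma,\eta,K,\Lambda)$ be the supremum, over $\mathcal M(\gamma,K,\Lambda)$, of the inefficiency of kriging with exponent $\eta$. Determine*

$$
R(\gamma,\eta,K,\Lambda)=\sup_{b\notin V}R_b(\gamma,\eta,K,\Lambda).
$$

Taking $\mu$ as known isolates the effect of the exponent. It corresponds to the long-window limit of the VSM procedure with a correct mean model $\mu=F\beta$, since their consistency argument for $\widehat\beta$ applies with any working exponent. Errors in the mean model are not studied here.

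### 2.2. General Theory

The standard bound for wrong weights is the Kantorovich inequality; see Tukey (1948) and Cleveland (1971). In our setting it reads

$$
R\le\cosh^2\big(\tfrac12\log K+|\gamma-\eta|\log\Lambda\big). \tag{2.3}
$$

It ignores $A$, and it diverges with $\Lambda$ whenever $\eta\ne\gamma$. Bryan, Zhou and Li (2024) show that certain wrong weights, including fractional powers of the true variances, improve on ordinary least squares for every design. Their benchmark is the unweighted estimator, whereas ours is the optimal one.

A separate literature bounds weighted projections uniformly in the weights. Call a set $B$ of $k$ columns a *basis* if $A_B$ is invertible, and put

$$
M_B=A_B^{-1}A_{B^c},\qquad s=\max_B\|M_B\|, \tag{2.4}
$$

with the spectral norm. For each basis, $V=\{x:x_{B^c}=M_B^\top x_B\}$. Exchanging columns along a non-zero entry of $M_B$ inverts that entry, so $s\ge1$. The quantity

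$$
\sqrt{1+s^2}=\sup_W\|A^\top(AWA^\top)^{-1}AW\|
$$

is the condition number $\bar\chi$ of Dikin, Stewart (1989) and Todd (1990); see Dadush, Natura and Végh (2020, Proposition 2.2).

This identity settles our problem for $K=1$ and $\Lambda=\infty$ when $\gamma=0$, and by transposition when $\gamma=2\eta$. Interpolation between weighted spaces (Bergh and Löfström, 1976) then gives

$$
R\le K(1+s^2)^{|\gamma-\eta|/\eta},\qquad 0\le\gamma\le2\eta. \tag{2.5}
$$

We use (2.5) only for comparison. It is not sharp in general.

An exact answer is also available for $A=(1,\dots,1)$, $K=1$ and $\Lambda=\infty$. There the problem is to maximize $\sum_jp_j^{1+\theta}\sum_jp_j^{1-\theta}$ over probability vectors, which concerns the joint range of two Rényi entropies (Harremoës, 2009). Its limit as $\theta\to0$ is the bound on the variance of the surprisal in Reeb and Wolf (2015, Theorem 8). For the same one-dimensional subspace, see Ullah (2026) on the best projection common to several given weighted norms. We know of no earlier exact result for general $A$ and intermediate exponents.

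## 3. Routing-Specific Bounds

### 3.1. An Inequality for Orthogonal Vectors

If $x\in V$ and $y\in\ker A$, then the positive and negative products $x_jy_j$ cancel. The main step is to control how far this balance is disturbed when each product is tilted by a power of $|y_j/x_j|$.

**Proposition 1.** *Let $x\in V$, $y\in\ker A$, and $S_\pm=\{j:\pm x_jy_j>0\}$. For all $|\tau|\le1$,*

$$
\sum_{j\in S_+}|x_j|^{1-\tau}|y_j|^{1+\tau}\le s^{2|\tau|}\sum_{j\in S_-}|x_j|^{1-\tau}|y_j|^{1+\tau}. \tag{3.1}
$$

The proof, given in the Appendix, compares the distributions of $\log|y_j/x_j|$ on $S_+$ and on $S_-$. After Laplace noise is added, each is stochastically dominated by the other shifted by $2\log s$.

Inequality (3.1) contains no weights, yet it yields the following bound for weighted prediction.

**Proposition 2.** *Let $v,w>0$ and $|\tau|\le1$. Suppose that the numbers $v_j/w_j^{1+\tau}$ are within a factor $K$ of each other. Then, for every target, kriging with working variances $w$ has inefficiency at most*

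$$
1+\sup_{z\ge0}\frac{\sinh^2\{\frac12\log K+|\tau|(z+\log s)\}}{\cosh^2z}. \tag{3.2}
$$

### 3.2. The Exact Worst Case

**Theorem 1.** *Let $\gamma\ge0$, $\eta>0$, $K\ge1$ and $s^{1/\eta}\le\Lambda\le\infty$. Set*

$$
\theta=\frac{|\gamma-\eta|}{\eta},\qquad a=\tfrac12\log K+\theta\log s,\qquad z_0=\eta\log\Lambda-\log s .
$$

*Then*

$$
R(\gamma,\eta,K,\Lambda)=1+\sup_{0\le z\le z_0}\frac{\sinh^2(a+\theta z)}{\cosh^2z}. \tag{3.3}
$$

*The supremum defining $R$ is unchanged if $\mu$ and $\xi$ are required to be constant on $B$ and on $B^c$, where $B$ is any basis attaining (2.4).*

Thus the least favorable traffic needs only two volumes: one for $k$ heavy flows, and one for all the others.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(i) If $\gamma\le2\eta$, then $\frac14Ks^{2\theta}\le R\le1+Ks^{2\theta}$.*

*(ii) If $\gamma>2\eta$, then $R\sim Ks^2\Lambda^{2(\gamma-2\eta)}$ as $\Lambda\to\infty$.*

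The proofs are given in the Appendix.

**Remarks.**

1. At $\Lambda=s^{1/\eta}$, formula (3.3) equals the Kantorovich bound (2.3). If $\eta\ne\gamma$, it is strictly smaller for every larger finite $\Lambda$. For $\Lambda<s^{1/\eta}$ the bound (2.3) remains valid, and we make no claim of exactness.

2. Let $K=1$ and $\theta\le1$. Since $\sinh(\theta u)\le\theta\sinh u$ for $u\ge0$, the excess $R-1$ is $O(\theta^2)$ for fixed $s$. The bound (2.5) gives only $O(\theta)$.

3. The proof does not use the fact that $A$ has entries $0$ and $1$. Theorem 1 therefore also gives the worst case of weighted least squares in a heteroscedastic regression with fixed design $A^\top$. Indeed, the linear unbiased estimators of a linear function of the coefficients form a coset of $\ker A$. This subspace has the complementary bases, with matrices $-M_B^\top$, and hence the same $s$.

## 4. Robustness and Calibration

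### 4.1. Individual Links

The worst target in Theorem 1 need not be a link. The threshold $\eta=\gamma/2$, however, applies to each target separately. Call $b$ *degenerate* if $b^\top X$ is a linear combination of observed loads and of flows that cross no observed link. For such a target the kriging weights do not depend on the variances, and nothing is lost.

**Theorem 2.** *Let $b$ be non-degenerate, and let $\gamma>0$, $\eta\ge0$ and $K\ge1$. Then $R_b(\gamma,\eta,K,\infty)<\infty$ if and only if $\eta\ge\gamma/2$.*

In particular, a scalar working covariance ($\eta=0$) has unbounded loss. The Poisson-type choice $\eta=1/2$ has bounded loss for all $\gamma\le1$. For $\gamma=3/4$ the threshold is $3/8$, just below the range examined by VSM.

### 4.2. Calibration

• *The role of $\eta$.* Suppose that $\gamma$ is known only to lie in an interval. One might hope to hedge by averaging predictors, or by using weights that are not a power of the means. This brings no gain in the worst case.

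**Theorem 3.** *Let $0\le\gamma_0<\gamma_1$, $\eta^*=(\gamma_0+\gamma_1)/2$, $K\ge1$ and $\Lambda\ge s^{1/\eta^*}$. Measure a prediction rule by its worst inefficiency over all targets and all models in $\bigcup_{\gamma_0\le\gamma\le\gamma_1}\mathcal M(\gamma,K,\Lambda)$.*

*(i) Among all rules (2.2) in which $\lambda$ is an arbitrary function of $(b,\mu)$, kriging with exponent $\eta^*$ is minimax. The minimax value is $R(\gamma_1,\eta^*,K,\Lambda)$.*

*(ii) Suppose that $k=1$, and that the flows are independent stationary Gaussian series with a common autocorrelation function. Then the same rule is minimax among all measurable functions of $b$, $\mu$ and the entire observed series.*

The usual exponents in network tomography are $\gamma=1/2$ and $\gamma=1$ (Vardi, 1996; Cao et al., 2000). For this interval the minimax choice is $\eta^*=3/4$, which happens to be the value that VSM estimate from data. With several observed links, the past may identify $\gamma$, and we do not claim (ii).

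• *The role of the topology.* The next result describes how the loss grows with the size of the network. Each edge carries a link in both directions, and all $n(n-1)$ flows are present. A *comb* is a path with one leaf attached to each node.

**Theorem 4.** *Let $0<\eta<\gamma\le2\eta$, $K=1$, $\Lambda=\infty$ and $\theta=\gamma/\eta-1$.*

*(i) On a line with $n$ nodes, $R\le1+(2n^3)^\theta$ for every non-empty set of observed links. If $n\ge4$ is even and a middle link $b$ is predicted from all the other links, then*

$$
R_b\ge\frac{\theta}{128}(2n^3)^\theta .
$$

*(ii) On any tree with $n$ nodes, $R\le1+(2n^316^n)^\theta$. On the comb with $n=2m$ nodes and $m$ large enough, there are a link $b$ and a set of observed links for which*

$$
R_b\ge\frac\theta2\big(F_{m-1}^2/8\big)^\theta ,
$$

*where $F_m$ is the $m$-th Fibonacci number.*

By (2.3), an exponential loss requires exponentially unequal means. Part (ii) shows that a tree topology alone gives no polynomial guarantee.

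• *The Internet2 network.* VSM report that no link carries more than 14 flows. Their Scenarios 1, 5, 6 and 10 use two observed links, and in that case $s^2<34$ (Section 5.1). Table 1 compares the resulting guarantees.

| Working exponent $\eta$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|
| Kantorovich bound (2.3), $\Lambda=10^4$ | 25.5 | 25.5 | $2.5\times10^5$ | $2.5\times10^9$ |
| Interpolation bound (2.5), any $\Lambda$ | 5.92 | 2.43 | 5.92 | 9.23 |
| Theorem 1, any $\Lambda$ | 2.56 | 1.28 | 2.56 | 4.17 |

*Table 1. Upper bounds (rounded) on the inefficiency, for $\gamma=3/4$, $K=1$ and $s^2=34$. The value $\Lambda=10^4$ is illustrative.*

## 5. Appendix

### 5.1. The Condition Number for Two Observed Links

Let $n_1,n_2,n_3$ count the columns of $A$ equal to $(1,0)^\top$, $(0,1)^\top$ and $(1,1)^\top$, so that $n_1+n_3\le14$ and $n_2+n_3\le14$. The number $1+\|M_B\|^2$ is the largest eigenvalue of $(A_B^{-1}A)(A_B^{-1}A)^\top$. Up to exchanging the links, this matrix is

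$$
\begin{pmatrix}n_1+n_3&n_3\\ n_3&n_2+n_3\end{pmatrix}
\quad\text{or}\quad
\begin{pmatrix}n_1+n_2&-n_2\\ -n_2&n_2+n_3\end{pmatrix}.
$$

The first has norm at most $28$. The second occurs only if $n_3\ge1$, so its entries are bounded in absolute value by those of $\left(\begin{smallmatrix}26&13\\13&14\end{smallmatrix}\right)$. Its norm is therefore at most $20+\sqrt{205}<35$.

### 5.2. Proofs

We begin with a proximity bound of the type introduced by Hoffman (1952). Such bounds in terms of $\bar\chi$ are standard in linear programming; see Dadush, Natura and Végh (2020, Section 3). We include a proof because the exact constant matters.

**Lemma 1.** *Let $y\in\ker A$ and $0\le\ell\le y$ coordinatewise. There is $u\in\ker A$ with $\ell\le u\le y$ and $\|u\|^2\le(1+s^2)\|\ell\|^2$.*

*Proof.* The polytope $\{u\in\ker A:\ell\le u\le y\}$ contains $y$. Let $u$ be its point of least norm. The optimality conditions give a vector $d\in u+V$ such that $d_j>0$ implies $u_j=\ell_j$, and $d_j<0$ implies $u_j=y_j$. Choose such a $d$ with minimal support $T$.

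No non-zero $x\in V$ is supported in $T$. Otherwise we could add to $d$ the multiple of $x$ of least size that cancels a coordinate, shrinking the support without reversing any sign. Hence $A_{T^c}$ has rank $k$, and $T^c$ contains a basis $B$.

Since $d_B=0$ and $d-u\in V$, we have $d_{B^c}=u_{B^c}-M_B^\top u_B$. Thus

$$
\|d\|\le\|u_{B^c}\|+s\|u_B\|\le\sqrt{1+s^2}\,\|u\| .
$$

Finally, $u\perp V$ and $u\ge0$, so

$$
\|u\|^2=u^\top d\le\sum_{j:\,d_j>0}\ell_jd_j\le\|\ell\|\sqrt{1+s^2}\,\|u\|.\qquad\square
$$

*Proof of Proposition 1.* Changing the signs of columns of $A$ does not affect $s$, so we may assume that $y\ge0$. For $j\in S_+\cup S_-$ put $m_j=|x_j|y_j$ and $\rho_j=y_j/|x_j|$. By orthogonality, $\sum_{S_+}m_j=\sum_{S_-}m_j$. We may assume that this sum is positive.

We split each $y_j$ into two parts, as in the real method of interpolation (Bergh and Löfström, 1976). Define

$$
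\psi(\rho)=\min_{0\le q\le1}\{\rho q^2+2(1-q)\}=\begin{cases}\rho,&0<\rho\le1,\\ 2-1/\rho,&\rho\ge1.\end{cases}
$$

For $C,h>0$, the substitution $u=qy_j$ gives

$$
\min_{0\le u\le y_j}\{Cu^2+2h|x_j|(y_j-u)\}=h\,m_j\,\psi(C\rho_j/h). \tag{5.1}
$$

Fix $h>0$. For $j\in S_-$, let $\ell_j$ attain the minimum in (5.1) with $C=s^2$. Set $\ell_j=0$ for all other $j$, and take $u$ from Lemma 1. Since $u\ge\ell$ on $S_-$,

$$
\sum_{S_+}u_j^2\le\|u\|^2-\|\ell\|^2\le s^2\sum_{S_-}\ell_j^2 .
$$

Also $x^\top(y-u)=0$, and the coordinates outside $S_+\cup S_-$ contribute nothing to this product. Therefore

$$
\sum_{S_+}|x_j|(y_j-u_j)=\sum_{S_-}|x_j|(y_j-u_j)\le\sum_{S_-}|x_j|(y_j-\ell_j).
$$

Add $2h$ times this inequality to the previous one, and apply (5.1) on both sides. This yields

$$
\sum_{S_+}m_j\,\psi(\rho_j/h)\le\sum_{S_-}m_j\,\psi(s^2\rho_j/h)\qquad\text{for all }h>0. \tag{5.2}
$$

Let $T_\pm=\log\rho_j$, with $j$ drawn from $S_\pm$ with probability proportional to $m_j$. Let $\zeta$ be independent of $T_\pm$, with density $e^{-|t|}/2$. Then $\psi(\rho)=2\,\mathbb P(\zeta>-\log\rho)$, so (5.2) says that

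$$
T_++\zeta\ \le_{\rm st}\ T_-+\zeta+2\log s .
$$

Replacing $x$ by $-x$ gives the same relation with $T_+$ and $T_-$ exchanged.

Apply the function $t\mapsto e^{\tau t}$, using the first relation if $0\le\tau<1$ and the second if $-1<\tau<0$. The factor $\mathbb Ee^{\tau\zeta}$ is finite and cancels, which leaves

$$
\mathbb Ee^{\tau T_+}\le s^{2|\tau|}\,\mathbb Ee^{\tau T_-}.
$$

This is (3.1). The cases $\tau=\pm1$ follow by continuity. $\square$

*Proof of Proposition 2.* Let $r$ be the working residual and $r^*$ the optimal one. Put $x=r-r^*\in V$, and assume that $x\ne0$. Set

$$
y=Wr\in\ker A,\qquad f_j=\sqrt{v_j}\,x_j,\qquad g_j=\sqrt{v_j}\,r_j,\qquad Q=Ks^{2|\tau|}.
$$

The products $f_jg_j$ and $x_jy_j$ have the same sign. On $S_+\cup S_-$,

$$
|f_j|^{1-\tau}|g_j|^{1+\tau}=\frac{v_j}{w_j^{1+\tau}}\,|x_j|^{1-\tau}|y_j|^{1+\tau}.
$$

Proposition 1 therefore gives

$$
\sum_{S_+}|f_j|^{1-\tau}|g_j|^{1+\tau}\le Q\sum_{S_-}|f_j|^{1-\tau}|g_j|^{1+\tau}. \tag{5.3}
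$$

Let $H$ be the supremum in (3.2), which is finite, and put $\delta=\sqrt{H/(1+H)}$. We claim that (5.3) implies

$$
f^\top g\le\delta\|f\|\|g\|. \tag{5.4}
$$

For real $p,q$, set $z=(q-p)/2$ and $E=Qe^{2\tau z}$. By the arithmetic–geometric mean inequality,

$$
E\cosh p+\cosh q=\tfrac12\{(E+e^{2z})e^p+(E+e^{-2z})e^{-p}\}\ge\sqrt{(E-1)^2+4E\cosh^2z}.
$$

Since $Q\ge1$, the definition of $H$ gives

$$
(E-1)^2=4E\sinh^2(\tfrac12\log Q+\tau z)\le4EH\cosh^2z .
$$

These two bounds imply $E-1\le\delta(E\cosh p+\cosh q)$. Equivalently,

$$
Q\,e^{-\tau p}(1-\delta\cosh p)\le e^{-\tau q}(1+\delta\cosh q).
$$

Consequently $\kappa=\sup_pe^{-\tau p}(1-\delta\cosh p)$ is finite and positive, and for every real $p$,

$$
1-\delta\cosh p\le\kappa e^{\tau p},\qquad 1+\delta\cosh p\ge Q\kappa e^{\tau p}.
$$

Take $p=\log|g_j/f_j|$ and multiply by $|f_jg_j|$. We obtain

$$
f_jg_j-\frac\delta2(f_j^2+g_j^2)\le
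\begin{cases}
\kappa\,|f_j|^{1-\tau}|g_j|^{1+\tau},&j\in S_+,\\
-Q\kappa\,|f_j|^{1-\tau}|g_j|^{1+\tau},&j\in S_-.
\end{cases}
$$

For all other $j$ the left side is non-positive. Summing over $j$ and using (5.3) gives $f^\top g\le\frac\delta2(\|f\|^2+\|g\|^2)$. Condition (5.3) is unchanged when $f$ and $g$ are separately rescaled to unit length, so (5.4) follows.

Finally, $r^*$ is orthogonal to $V$ in the $v$-weighted inner product. Hence $f^\top g=\|x\|_v^2$, and (5.4) becomes $\|x\|_v\le\delta\|r\|_v$. It follows that

$$
\|r^*\|_v^2=\|r\|_v^2-\|x\|_v^2\ge\frac{\|r\|_v^2}{1+H}.\qquad\square
$$

*Proof of Theorem 1.* Write $G(z)=\sinh(a+\theta z)/\cosh z$. Choose $\varepsilon\in\{-1,1\}$ so that $\gamma=\eta(1+\varepsilon\theta)$.

*Upper bound.* If $\theta=0$, Proposition 2 with $\tau=0$ gives $R\le1+G(0)^2$. If $z_0=\infty$ and $\theta\le1$, use Proposition 2 with $\tau=\varepsilon\theta$. If $z_0=\infty$ and $\theta>1$, the right side of (3.3) is infinite.

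It remains to treat $\theta>0$ and $z_0<\infty$. The function $\log G$ is concave on $(0,\infty)$, with derivative $\theta\coth(a+\theta z)-\tanh z$. Put

$$
\theta'=\tanh(a+\theta z_0)\tanh z_0\in[0,1).
$$

Suppose first that $\theta'\ge\theta$. Then $\theta<1$, $z_0>0$, and $G$ is non-increasing beyond $z_0$. Proposition 2 with $\tau=\varepsilon\theta$ again gives the bound.

Suppose now that $\theta'<\theta$. We absorb part of the error in the exponent into the scatter. The numbers

$$
v_j/w_j^{1+\varepsilon\theta'}=\sigma^2\xi_j\,\mu_j^{2\eta\varepsilon(\theta-\theta')}
$$

are within a factor $K\Lambda^{2\eta(\theta-\theta')}$ of each other. Proposition 2 with $\tau=\varepsilon\theta'$ gives

$$
R\le1+\sup_{z\ge0}\widetilde G(z)^2,\qquad \widetilde G(z)=\frac{\sinh\{a+\theta z_0+\theta'(z-z_0)\}}{\cosh z}.
$$

If $z_0>0$, then $\log\widetilde G$ is concave, and its derivative vanishes at $z_0$ by the choice of $\theta'$. If $z_0=0$, then $\theta'=0$ and $\widetilde G$ is largest at $0$. In both cases $\sup_{z\ge0}\widetilde G(z)=\widetilde G(z_0)=G(z_0)$, as required.

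*Lower bound.* Let $B$ attain (2.4), and write $M=M_B$. Choose unit vectors $e,f$ with $Mf=se$ and $M^\top e=sf$. In the coordinates $(B,B^c)$, take $b=(0,f)$. Every element of $b+V$ has the form $r=(p,f+M^\top p)$. Write $p=-\alpha e+p'$ with $p'\perp e$.

If $v$ equals $\nu$ on $B$ and $1$ on $B^c$, then

$$
\|r\|_v^2=\nu\alpha^2+(1-s\alpha)^2+\nu\|p'\|^2+\|M^\top p'\|^2 .
$$

The minimum is $\nu/(\nu+s^2)$. It is attained at $p'=0$ and $\alpha=\alpha_\nu:=s/(\nu+s^2)$. The inefficiency of $r$ is therefore at least

$$
I_\nu(\alpha)=1+\frac{(\nu+s^2)^2}{\nu}(\alpha-\alpha_\nu)^2, \tag{5.5}
$$

with equality when $p'=0$.

Fix a finite $z\in[0,z_0]$, and put $\omega=s^2e^{2z}$. Let $\mu_j^{2\eta}$ equal $\omega$ on $B$ and $1$ on $B^c$. This is admissible because $1\le\omega\le\Lambda^{2\eta}$. Let $\xi_j=K$ on $B$ if $\varepsilon=1$, and on $B^c$ if $\varepsilon=-1$, with $\xi_j=1$ elsewhere.

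Up to scale, the true variances have the form above with $\nu=\omega e^{2\varepsilon(a+\theta z)}$. The working predictor has $p'=0$ and $\alpha=\alpha_\omega$. Its inefficiency is

$$
I_\nu(\alpha_\omega)=1+\frac{s^2(\nu-\omega)^2}{\nu(\omega+s^2)^2}=1+G(z)^2. \tag{5.6}
$$

Taking the supremum over $z$ completes the proof. $\square$

*Proof of Corollary 1.* Note that $e^{2a}=Ks^{2\theta}$. The choice $z=0$ gives $R\ge\cosh^2a\ge e^{2a}/4$. If $\theta\le1$, then $\sinh(a+\theta z)\le e^a\cosh z$, which proves (i). If $\theta>1$, then $G$ is increasing and $G(z_0)^2\sim e^{2a+2(\theta-1)z_0}$, which proves (ii). $\square$

The results for individual links rest on the following lower bound.

**Lemma 2.** *Let $\gamma>\eta>0$, $\theta=\gamma/\eta-1$ and $b\notin V$. For a basis $B$, let $(0,c)$ be the element of $b+V$ that vanishes on $B$, and put*

$$
\phi(\omega)=\min_{r\in b+V}\{\omega\|r_B\|^2+\|r_{B^c}\|^2\}.
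$$

*Then, for every $\omega>0$,*

$$
R_b(\gamma,\eta,1,\infty)\ \ge\ \theta\,\omega^\theta\Big(1-\frac{\phi(\omega)}{\|c\|^2}\Big)\ \ge\ \frac{\theta\,\omega^\theta}{\omega+s^2}\,\frac{\|M_Bc\|^2}{\|c\|^2}. \tag{5.7}
$$

*Proof.* Write $M=M_B$ and $r=(p,c+M^\top p)$. The minimizer is $p(\omega)=-(\omega I+MM^\top)^{-1}Mc$, and

$$
\phi(\omega)=\|c\|^2-(Mc)^\top(\omega I+MM^\top)^{-1}Mc .
$$

This gives the second inequality. It also shows that $\phi'(\omega)=\|p(\omega)\|^2$ and $\phi(\infty)=\|c\|^2$.

Let $\mu_j^{2\eta}$ equal $\omega$ on $B$ and $1$ elsewhere, and take $\sigma=1$. The working predictor has mean squared error at least $\omega^{1+\theta}\|p(\omega)\|^2$, while the optimal error is at most $\|c\|^2$. Hence $\phi'(\omega)\le R_b\|c\|^2\omega^{-1-\theta}$ for every $\omega>0$. Integrating from $\omega$ to $\infty$ gives the first inequality. $\square$

*Proof of Theorem 2.* If $\eta\ge\gamma/2$, finiteness follows from Corollary 1.

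For the converse, let $r^0$ be the orthogonal projection of $b$ onto $\ker A$. Since $b$ is non-degenerate, $r^0_j\ne0$ for some non-zero column $j$ of $A$. Choose a basis $B$ containing $j$, and let $c$ be as in Lemma 2. Then $M_Bc\ne0$. Otherwise $(0,c)$ would lie in $\ker A\cap(b+V)=\{r^0\}$, although it vanishes at $j$.

If $0<\eta<\gamma/2$, then $\theta>1$, and (5.7) diverges as $\omega\to\infty$. If $\eta=0$, the working residual is $r^0$ for every $\mu$. Let $\mu_j\to\infty$, with the other means, $\sigma$ and $\xi$ equal to $1$. The error of $r^0$ diverges, while the optimal error stays at most $\|c\|^2$. $\square$

*Proof of Theorem 3.* With $\eta=\eta^*$, the parameter $\theta$ is largest at the two endpoints of $[\gamma_0,\gamma_1]$, where it takes the same value. Formula (3.3) is non-decreasing in $\theta$. Hence the midpoint rule has worst case $R(\gamma_1,\eta^*,K,\Lambda)$.

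(i) Take $b$, $z$, $\omega$ and $\mu$ as in the lower bound of Theorem 1, with $\eta=\eta^*$ and this largest $\theta$. The exponents $\gamma_1$ and $\gamma_0$ give two models with the same $b$ and $\mu$, and with variance ratios $\nu_\pm=\omega e^{\pm2(a+\theta z)}$. A rule of the form (2.2) must use the same $\alpha$ in both.

Since $\alpha_{\nu_+}\le\alpha_\omega\le\alpha_{\nu_-}$, we have $|\alpha-\alpha_\nu|\ge|\alpha_\omega-\alpha_\nu|$ for at least one $\nu\in\{\nu_+,\nu_-\}$. By (5.5) and (5.6), the inefficiency in that model is at least $1+G(z)^2$. Now take the supremum over $z$.

(ii) Since $k=1$, we can choose $\sigma$ in the two models so that $Y_o$ has the same variance in both. The whole observed series then has the same law under both models.

Let $t_0$ be the prediction time, and let $\widetilde Y_\pm$ be the two optimal predictors of the form (2.2). Because the autocorrelation function is common to all flows, the error of $\widetilde Y_\pm$ in its own model is uncorrelated with every $Y_o(t)$. It is therefore independent of the observed series. The mean squared error of any predictor $\widehat Y$ thus equals the optimal error plus $\mathbb E(\widehat Y-\widetilde Y_\pm)^2$.

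We may assume that $\widehat Y$ is square integrable. Both $\widetilde Y_\pm-b^\top\mu$ lie on the line spanned by $Y_o(t_0)-A\mu$ in the common $L^2$ space. Projecting $\widehat Y-b^\top\mu$ onto this line increases neither risk, and produces a predictor of the form (2.2). The argument in (i) now applies. $\square$

*Proof of Theorem 4.* The one-hop flows show that $A$ has full row rank. Also $k(J-k)\le2n^3$. If all $k\times k$ minors of $A$ are at most $\Delta$ in absolute value, then by Cramer's rule so are all entries of every $M_B$. Hence $s^2\le2n^3\Delta^2$.

We use the following fact: the incidence matrix of the arcs of an oriented tree against any family of directed paths is totally unimodular (Schrijver, 1986, Section 19.3).

(i) On a line, $A$ is block diagonal with one such block for each direction. Thus $\Delta=1$, and Corollary 1 gives the upper bound.

For the lower bound, let $n=2m$, and let $b$ be the link $m\to m+1$. Let $B$ consist of the one-hop flows on the observed links. Then $A_B=I$ and $b_B=0$, so $\|c\|^2=m^2$ and $M_Bc=Ab$.

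For $1\le i<m$, the link $i\to i+1$ shares $im$ flows with the target. So does the link $n-i\to n-i+1$. Therefore

$$
\frac{\|M_Bc\|^2}{\|c\|^2}=2\sum_{i=1}^{m-1}i^2\ge\frac{m^3}{4}=\frac{n^3}{32}.
$$

Apply (5.7) with $\omega=2n^3$.

(ii) Root the tree, and divide the rows of $A$ into links directed toward the root and links directed away from it. Each route meets each class in a directed path, possibly empty. Both groups of rows are therefore totally unimodular. Laplace expansion along one group gives $\Delta\le2^k\le4^n$, and Corollary 1 gives the upper bound.

For the comb, label the path nodes $1,\dots,m$ and their leaves $1',\dots,m'$. Let $b$ be the link $1\to2$. Observe all links $i'\to i$ and $i\to i'$, together with the links $i\to i+1$ for $2\le i<m$.

Assign values $\alpha_i$, $\beta_i$ and $\pi_i$ to the links $i'\to i$, $i\to i'$ and $i\to i+1$, with $\pi_1=1$. Assign $0$ to the remaining links. The elements of $b+V$ are exactly the vectors of route sums of such assignments.

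Let $B$ consist of the following $3m-2$ routes.

| Route | Range | Route sum |
|---|---|---|
| $1'\to1$ | | $\alpha_1$ |
| $1\to1'$ | | $\beta_1$ |
| $(i+1)'\to i'$ | $1\le i\le m-1$ | $\alpha_{i+1}+\beta_i$ |
| $i'\to(i+1)'$ | $1\le i\le m-1$ | $\alpha_i+\pi_i+\beta_{i+1}$ |
| $i'\to i+2$ | $1\le i\le m-2$ | $\alpha_i+\pi_i+\pi_{i+1}$ |

These sums determine the $3m-2$ free values recursively, so $B$ is a basis. Setting them all to zero gives $\beta_1=0$ and $\beta_2=-1$. For $2\le i\le m-1$ it gives $\alpha_i=-\beta_{i-1}$ and $\pi_i=\beta_i$, and hence

$$
\beta_{i+1}=\beta_{i-1}-\beta_i .
$$

Thus $\beta_i=(-1)^{i-1}F_{i-1}$. The route $m\to m'$ has sum $\beta_m$, so $\|c\|\ge F_{m-1}$.

Exactly two routes in $B$ use the target link. Taking $r=b$ therefore shows that $\phi(\omega)\le2\omega+J$. For large $m$ we have $J\le\|c\|^2/4$, and the choice $\omega=\|c\|^2/8$ gives $\phi(\omega)\le\|c\|^2/2$. The first inequality in (5.7) completes the proof. $\square$
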